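# When Graph Convolution Loses to the Perceptron: A Matching Lower Bound and a Critical Dimension for Signal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Cao, Wang, Cao and Suzuki studied a two-layer graph convolutional network (GCN) with ReLU$^q$ activation on a signal-noise block model with $n$ nodes and expected degree $D$. They showed that it learns the signal when $n\,\mathrm{SNR}^qD^{(q-2)/2}\gtrsim1$, a weaker requirement than that of a multilayer perceptron (MLP). Their theorem has no converse and assumes feature dimension $d\gtrsim n^4$. We determine the threshold in every dimension. Up to logarithmic factors, gradient flow learns the signal on their training horizon exactly when
$$n/D\ \gtrsim\ \min\{d,\ (\sqrt D\,\mathrm{SNR})^{-q}\}.$$
Their condition is therefore optimal above the critical dimension $n/D$ and unnecessary below it. For $n/D\ll d\ll n$ the comparison with the MLP reverses. The MLP has vanishing test error at every SNR, while below the threshold the GCN fits its training graph and errs with probability at least $1/4-o(1)$ on a new one.

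## 1 Introduction

Graph convolution averages the features in a neighborhood, which shrinks noise by a factor $\sqrt D$ [3]. Huang et al. [1] turned this into a guarantee for training: a GCN learns the signal once
$$Q:=n\,\mathrm{SNR}^q\,D^{(q-2)/2}=\frac nD\,(\sqrt D\,\mathrm{SNR})^q$$
is large, whereas an MLP needs $n\,\mathrm{SNR}^q$ to be large [2]. Both results assume $d\gtrsim n^4$, although benchmarks such as Cora and Pubmed have fewer features than nodes. We ask:

*Can the condition on $Q$ be improved, and does the advantage over the MLP survive in moderate dimension?*

The answer depends on a cost of averaging. Let $\xi_l$ be the noise vectors, with coordinate variance $\sigma_p^2$, and let $x_i$ and $\tilde y_i$ be the averaged noise and label at node $i$. Then
$$\Big\langle \frac{1}{\sigma_p^2d}\sum_l y_l\xi_l,\ x_i\Big\rangle=\tilde y_i+\tilde O\Big(\sqrt{\frac n{dD}}\Big).$$
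So the averaged noise contains a usable copy of the labels as soon as $d\gg n/D$. Convolution gains $\sqrt D$ in SNR but loses a factor $D$ in sample size. Our contributions are as follows.

- **Matching lower bound.** If $d\gg n/D$ and $Q\ll1$, the GCN fits the labels by memorizing noise. The signal stays unlearned for $\tilde\Omega(D)$ times the horizon of [1], and forever if $d\gg(n/D)^2$.
- **Guarantees in every dimension.** A large $Q$ suffices with no assumption on $d$. If $d\ll n/D$, no SNR condition is needed.
- **Reversal of the advantage.** For $n/D\ll d\ll n$, the MLP generalizes on a strictly larger range of SNRs than the GCN, even on strongly homophilic graphs.

## 2 Related Work

**Role of graph convolution.** Baranwal et al. [3] quantified the gain in linear separability. Precise analyses of trained GCNs [4–6] mainly concern linear models tested on the training graph. Generalization bounds are known for learning from a single graph [7] and under graph-induced dependence [8]. These are upper bounds and do not identify the solution that training selects. That convolving random or one-hot features exposes the graph's structure appears in [9, 10]. GNNs are also known to suffer under intermediate homophily [11] or when the graph is irrelevant to the task [12]. In our example the graph is informative and the GCN can represent an almost perfect classifier.

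**Feature learning.** The closest work is [1], whose model we use. The signal-noise decomposition and two-stage scheme come from Cao et al. [2]; see also [13]. Those arguments need nearly orthogonal noise vectors, which cannot exist for all nodes when $d\ll n$. We use an $\ell_2\to\ell_q$ operator bound instead. We also adapt the perceptron argument of Brutzkus et al. [14], and use Euler's identity for homogeneous networks as in Lyu and Li [15].

## 3 Problem Setup

### 3.1 Notations

For width $m$, put $\Lambda=m\log n$. We write $X\ll Y$ if $\Lambda^KX\le Y$, where $K=K(q)$ is a sufficiently large constant. Informal statements assume polylogarithmic width. Constants $c,C>0$ depend only on $q$ and the homophily $\Xi$, and $n$ is sufficiently large. The symbol $\pm\varepsilon$ denotes a term of absolute value at most $\varepsilon$. For $h\in\mathbb R^n$, let $\|h\|_{(q)}=(\frac1n\sum_i|h_i|^q)^{1/q}$.

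### 3.2 Data Model

Fix $\mu\in\mathbb R^d\setminus\{0\}$ with $d\ge2$. The labels $y_i$ are independent uniform signs, and $n_j$ is the size of class $j$. Node $i$ has features $[y_i\mu,\xi_i]$, with independent $\xi_i\sim\mathcal N(0,\sigma_p^2I)$ on $\mu^\perp$. Edges appear independently with probability $p$ within classes and $s$ between them. Set
$$D=\frac{n(p+s)}2,\qquad \Xi=\frac{p-s}{p+s},\qquad \mathrm{SNR}=\frac{\|\mu\|}{\sigma_p\sqrt d}.$$

### 3.3 Network Model

Let $A$ be the adjacency matrix, $D_i$ the row sums of $A+I$, and $P$ its row normalization. The MLP is the case $P=I$. Put $\tilde y=Py$, $z_i=y_i\tilde y_i$ and $x_i=\sum_lP_{il}\xi_l$. With $\sigma(h)=(h_+)^q$, the output on input $[\tilde y\mu,x]$ is
$$f=F_{+1}-F_{-1},\qquad F_j=\frac1m\sum_{r=1}^m\big[\sigma(\langle w_{j,r},\tilde y\mu\rangle)+\sigma(\langle w_{j,r},x\rangle)\big].$$
The weights start with independent $\mathcal N(0,\sigma_0^2)$ entries. They follow the gradient flow of $L_{\mathcal S}=\frac1n\sum_i\ell(y_if_i)$, where $\ell(h)=\log(1+e^{-h})$. This is the small-step limit of the algorithm in [1]. The flow exists for all time because $L_{\mathcal S}$ is nonnegative and $C^2$.

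The test loss $L_{\mathcal D}=\mathbb E\,\ell(yf)$ and test error $\mathrm{Err}=\mathbb P(yf\le0)$ refer to a node of an **independent graph from the same model**, as in [3, 7]. Huang et al. instead attach the test node to the training graph. Its input then contains training noise, and we make no claim about the GCN's error at such a node. Our statements about signal learning and about the MLP do not depend on this choice.

### 3.4 Weight Decomposition

For a neuron $\nu=(j,r)$, let $\gamma_\nu=j\langle w_\nu,\mu\rangle$ and let $u_\nu$ be the part of $w_\nu$ in $\mu^\perp$. The network *has learned the signal* if $\max_\nu\gamma_\nu\ge1$. Put $h_{\nu,i}=\langle u_\nu,x_i\rangle$ and $g_i=-\ell'(y_if_i)\in(0,1)$. Then
$$\dot\gamma_\nu=\frac{\|\mu\|^2}{nm}\sum_ig_iz_i\,\sigma'(jy_iz_i\gamma_\nu),\tag{1}$$
$$\hat u_\nu:=u_\nu(t)-u_\nu(0)=\sum_ijy_i\rho_{\nu,i}x_i,\qquad \rho_{\nu,i}(t):=\int_0^t\frac{g_i\sigma'(h_{\nu,i})}{nm}.\tag{2}$$
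Let $\rho^\pm_\nu=\sum_{y_i=\pm j}\rho_{\nu,i}$ and $\rho_\nu=\rho^+_\nu+\rho^-_\nu$.

An input with label $j$ and $z=j\tilde y>0$ has margin
$$jf=z^qS_j+j\phi(x),\tag{3}$$
where $S_j=\frac1m\sum_r[\sigma(\gamma_{j,r})-\sigma(-\gamma_{-j,r})]$ and $\phi(x)=\frac1m\sum_{j,r}j\sigma(\langle u_{j,r},x\rangle)$.

## 4 Theoretical Results

**Assumption 4.1.** The integer $q\ge3$ and $\Xi\in(0,1)$ are fixed, and:

1. $m\ge C\log n$;
2. $D\ge C\sqrt{n\log n}$ and $D\gg n^{1-2/q}$;
3. $\sigma_0\max\{\|\mu\|,\sigma_p\sqrt{d/D}\}\le1/n$.

There is no condition on $d$. For $q=3$ and polylogarithmic width, condition 2 is the density assumption of [1]. Condition 3 is their initialization assumption without its width factor.

Define
$$T_\mu=m\sigma_0^{2-q}\|\mu\|^{-q},\qquad T^*=DT_\mu/\Lambda^{q+3}.$$
For any target loss of at least $1/n$, the horizon of [1] is $\tilde\Theta(T_\mu)$ in flow time.

**Theorem 4.2 (lower bound).** Under Assumption 4.1, suppose that $d\gg n/D$, $Q\ll1$ and $\sigma_0\|\mu\|\ge n^{-O(1)}$. With probability $1-O(1/n)$, the GCN satisfies the following for all $t\in[CQT_\mu,T^*]$.

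- The signal stays at its initial scale: $\max_\nu|\gamma_\nu|\le C\sigma_0\|\mu\|\sqrt{\log n}$.
- The training loss is $o(1)$.
- The test loss is at least $\log2-o(1)$.
- If $\sigma_0\sigma_p\sqrt{d/D}\ll1/d$, which is automatic for $d\ll n$, then $\mathrm{Err}\ge1/4-o(1)$.

If also $d\ge C(n/D)^2\log n$, these conclusions hold for all $t\ge CQT_\mu$.

**Theorem 4.3 (upper bounds).** Under Assumption 4.1, at every SNR, the following hold with probability $1-O(1/n)$ for all $t\ge CT_\mu$.

(a) Both networks have $L_{\mathcal S}\le C\sqrt{T_\mu/t}$.

(b) The test errors satisfy
$$\mathrm{Err}^{\rm MLP}\le C\Big(\sqrt{T_\mu/t}+\frac{\Lambda d}n\Big),\qquad \mathrm{Err}^{\rm GCN}\le C\Big(\sqrt{T_\mu/t}+\frac{\Lambda dD}n\Big).$$
Whenever its bound is below $1$, the network has learned the signal.

(c) If $Q\gg1+n/(dD)$, the GCN has learned the signal and $\mathrm{Err}^{\rm GCN}\le1/n$.

**Corollary 4.4.** Suppose that Assumption 4.1 holds and $\sigma_0\|\mu\|\ge n^{-O(1)}$. Put $n_*=\min\{d,(\sqrt D\,\mathrm{SNR})^{-q}\}$. With probability $1-O(1/n)$, the following hold for all $t\in[\Lambda T_\mu,T^*]$.

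- *Threshold.* If $n/D\ge\Lambda^{K+3}n_*$, the GCN has learned the signal and its test error is $o(1)$. If $n/D\ll n_*$, it has not, and its test loss is at least $\log2-o(1)$.
- *Reversal.* If $n/D\ll d\ll n$ and $Q\ll1$, both training losses are $o(1)$, but $\mathrm{Err}^{\rm MLP}=o(1)$ and $\mathrm{Err}^{\rm GCN}\ge1/4-o(1)$.

*Proof.* For the first claim, use Theorem 4.3(b) if $n/D\ge\Lambda^2d$. Otherwise $Q\ge\Lambda^{K+3}$ and part (c) applies. The other claims follow directly from the two theorems. ∎

Up to logarithms, the conditions for signal learning are:

| Dimension | MLP | GCN |
|---|---|---|
| $d\ll n/D$ | every SNR | every SNR |
| $n/D\ll d\ll n$ | every SNR | iff $Q\gtrsim1$ |
| $d\gg n^4$ | iff $n\,\mathrm{SNR}^q\gtrsim1$, under the conditions of [2] | iff $Q\gtrsim1$; sufficiency is from [1] |

**Example.** Take $q=3$, $p=0.5$ and $s=0.08$, the values simulated in [1]. Let $m=\lceil\log^2n\rceil$, $d=\lceil\sqrt n\rceil$, $\sigma_p=1$, $\|\mu\|=n^{-1/3}$ and $\sigma_0=n^{-2}$. Then $Q\asymp n^{-1/4}$, and both training losses tend to zero. At all sufficiently large times the MLP has test error $\tilde O(n^{-1/2})$, while the GCN has test error at least $1/4-o(1)$.

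## 5 Proof Roadmap

All lemmas hold on an event of probability $1-O(1/n)$ and are proved in the appendices.

Multiplying inputs by $a$, weights by $1/a$ and time by $1/a^2$ preserves the problem. We therefore normalize $\sigma_p^2k=n$, where $k=d-1$, and put
$$R=\sqrt{n/D}\ge1,\qquad b=\sigma_0R\le1/n,\qquad\delta=R/\sqrt k.$$
In these units $Q\asymp R^2(\|\mu\|/R)^q$ and $QT_\mu\asymp mb^{2-q}\ge n$. Also $n\ge D\gg1$.

### 5.1 Evolution of the signal

Let $G_j=\frac1n\sum_{y_i=j}g_i$ and $G=G_{+1}+G_{-1}$. Let $\bar W$ be the weights projected on the span of $\mu,\xi_1,\dots,\xi_n$. Signal learning is governed by $\int G$.

**Lemma 5.1.** For both networks:

1. If $\gamma_{j,r}(t)>0$, then $\int_t^\infty G_j\le Cm\|\mu\|^{-2}\gamma_{j,r}(t)^{2-q}$. In particular $\int_0^\infty G\le CT_\mu$.
2. If $\int_0^tG\le T_\mu/\Lambda^{q-1}$, then $\max_\nu|\gamma_\nu(t)|\le C\sigma_0\|\mu\|\sqrt{\log n}$.
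3. For $t\ge0$ and $H>0$,
$$L_{\mathcal S}(t+H)\le\frac{\|\bar W(t)\|_F^2}H+\sum_j\min\Big\{\frac{n_j}n\log2,\ 2\Big(\frac1H\int_t^{t+H}G_j\Big)^{1/2}\Big\}.$$

### 5.2 Geometry of the averaged noise

The averaged noise forms two clusters, with centers $c_j=\frac1n\sum_l(1+\Xi jy_l)\xi_l$. The residuals $e_i=x_i-c_{y_i}$ can be much longer than the centers, but for $d\gg n/D$ few of them are large in any one direction. Let $E$ have rows $e_i$, and put
$$\varepsilon=C\sqrt{\log n}\,\big(\delta+n^{1/2-1/q}D^{-1/2}\big).$$

**Lemma 5.2.**

1. For all $u$, $\|Eu\|_{(q)}\le\varepsilon\|u\|$. Also $\|c_j\|\le C\sqrt{\log n}$ and $\|x_i\|\le CR\sqrt{\log n}$.
2. If $d\gg n/D$, then $\varepsilon\le\Lambda^{-7}$, $\|c_j\|\le2$, $\|x_i\|^2=(1\pm\varepsilon)R^2$ and $\langle c_j,x_i\rangle=1+\Xi^2jy_i\pm\varepsilon$. Moreover, uniformly over $\|u\|\le\Lambda$, all but at most $\Lambda^3R^2$ indices have $|\langle u,e_i\rangle|=o(1)$.
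3. If also $d\ge CR^4\log n$, then $\langle x_i,x_l\rangle\ge1+\Xi^2/2$ when $y_i=y_l$, and $\langle x_i,x_l\rangle\le1-\Xi^2/2$ otherwise.

### 5.3 Optimization analysis

Assume the hypotheses of Theorem 4.2. For $\nu=(j,r)$, let $\theta^\pm_\nu=\langle\hat u_\nu,c_{\pm j}\rangle$. Let $t^\circ$ be the largest $t\le T^*$ with $\int_0^tG\le T_\mu/\Lambda^{q-1}$. Until this time the signal is negligible, and separability of the noise bounds the weights.

**Lemma 5.3.** On $[0,t^\circ]$ we have $\|\bar W\|_F\le\Lambda$, $\|\hat u_\nu\|\le\Lambda$ and $\sum_\nu\rho_\nu\le\Lambda^2$.

**Stage 1.** Each class acquires a neuron aligned with its noise cluster.

**Lemma 5.4.** For a sufficiently small constant $\beta\in(0,0.1]$, the first time $T_j$ at which $\max_r\theta^+_{j,r}=\beta$ is at most $CQT_\mu$.

**Stage 2.** One class may finish Stage 1 long before the other. Monotonicity of the loss shows that its progress is not lost in the meantime.

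**Lemma 5.5.** There is $T_0\le CQT_\mu$ with $T_0\ge\max_jT_j$ and $L_{\mathcal S}(T_0)=o(1)$. Moreover $t^\circ=T^*$. If $d\ge CR^4\log n$, then $\int_0^\infty G\le T_\mu/\Lambda^{q-1}$.

### 5.4 Test error analysis

In the other direction, any $cn/D$ nodes have nearly independent inputs. Let $(n_{\rm eff},\tau^2)$ be $(n/D,\ \sigma_p^2/(D\Xi^2))$ for the GCN and $(n,\sigma_p^2)$ for the MLP. Let $\pi=\mathcal N(0,\tau^2I)$ on $\mu^\perp$.

**Lemma 5.6.** Simultaneously for all weights and both $j$, the set $B_j=\{x:S_j+j\phi(x)\le1\}$ satisfies
$$\pi(B_j)\le C\big(L_{\mathcal S}+\Lambda d/n_{\rm eff}\big).$$

Appendix D derives both theorems from these lemmas.

## 6 Conclusion and Limitation

The SNR condition of Huang et al. is optimal, up to logarithms, above dimension $n/D$, and can be dropped below it. An MLP of the same width needs dimension about $n$ before it can memorize. Between these two dimensions, graph convolution shrinks the range of SNRs at which the network generalizes.

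**Limitation.** We analyze gradient flow and give no explicit step size for gradient descent. For $q\ge4$ we need denser graphs than [1]. For $n/D\ll d\lesssim(n/D)^2$, failure is proved only up to time $T^*$. Our test guarantees concern classification error rather than loss. The MLP threshold for $n\lesssim d\ll n^4$ is not settled here. Success at every SNR uses the model's exact orthogonality of signal and noise.

## A Preliminary Lemmas

### A.1 Graph properties

**Lemma A.1.** Let $\epsilon_0=\sqrt{\log n/D}$ and $\bar P=(\mathbf 1\mathbf 1^\top+\Xi yy^\top)/n$. With probability $1-O(n^{-2})$:

1. $n_j=(1+O(\epsilon_0))n/2$, $D_i=(1+O(\epsilon_0))D$ and $z_i=\Xi+O(\epsilon_0)$ for all $i,j$.
2. $n(PP^\top)_{il}=1+\Xi^2y_iy_l\pm\Xi^2/4$ for all $i\ne l$.
3. $\|P-\bar P\|_2\le C\epsilon_0$.

*Proof.* Given the labels, the edge $il$ has probability $D\bar P_{il}$. Part 1 follows from Chernoff bounds for the class sizes and for each node's number of neighbors in each class.

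The number of common neighbors of $i$ and $l$ is a sum of independent indicators with mean $(D^2/n)(1+\Xi^2y_iy_l+o(1))$. Self-loops add at most $2$. Since $D^2/n\ge C\log n$, Chernoff's bound and division by $D_iD_l$ give part 2.

The matrix Bernstein inequality [16] gives $\|A-\mathbb EA\|_2\le C\sqrt{D\log n}$, where $\mathbb EA=D\bar P-pI$. With part 1, this gives part 3. ∎

### A.2 Proof of Lemma 5.2

Condition on the graph and labels. Let $Z\in\mathbb R^{n\times k}$ have rows $\xi_i$, so that $E=(P-\bar P)Z$.

Chevet's inequality [16] states that a standard Gaussian matrix $\mathbf G$ satisfies
$$\mathbb E\sup_{a\in\mathcal T,\ \|u\|=1}a^\top\mathbf Gu\le C\big(\sqrt k\,\mathrm{rad}(\mathcal T)+w(\mathcal T)\big),$$
where $w$ is the Gaussian width. Take $\mathcal T=\{(P-\bar P)^\top a:\|a\|_{q/(q-1)}\le1\}$. Its radius is at most $C\epsilon_0$. Its width is $\mathbb E\|(P-\bar P)\mathbf g\|_q\le C\epsilon_0n^{1/q}$, with $\mathbf g$ standard Gaussian. Gaussian concentration adds at most $C\epsilon_0\sqrt{\log n}$. Multiplying by $\sigma_pn^{-1/q}$ gives the operator bound.

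For fixed $a,a'\in\mathbb R^n$, Bernstein's inequality gives, with probability $1-n^{-4}$,
$$|\langle Z^\top a,Z^\top a'\rangle-n\langle a,a'\rangle|\le Cn\|a\|\|a'\|\Big(\sqrt{\frac{\log n}k}+\frac{\log n}k\Big).$$
Apply this to the rows of $P$, of norm $D_i^{-1/2}$, and to the vectors $(\mathbf 1+\Xi jy)/n$. With Lemma A.1, this gives all the stated norms and inner products. For $i=l$ in part 3, use $R^2=(1+\Xi)/p\ge1+\Xi$. The bound $\varepsilon\le\Lambda^{-7}$ follows from $d\gg n/D$ and $D\gg n^{1-2/q}$.

Finally, let $N=\lceil\Lambda^3R^2\rceil$. Any $N$ rows $E_I$ are distributed as a matrix of norm at most $C\epsilon_0\sigma_p$ times an $N\times k$ standard Gaussian matrix. A union bound over $I$ gives $\|E_I\|_2\le C\epsilon_0\sigma_p(\sqrt k+\sqrt{N\log n})$. For $\|u\|\le\Lambda$, therefore,
$$\min_{i\in I}|\langle u,e_i\rangle|\le\frac{\Lambda\|E_I\|_2}{\sqrt N}\le C\big(m^{-1/2}+\Lambda\delta\log n\big)=o(1).$$
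So fewer than $N$ indices exceed this level. ∎

### A.3 Initialization

Write $h^0_\nu=h_\nu(0)$ and $M^\pm_\nu(\theta)=\frac1n\sum_{y_i=\pm j}\sigma'(h^0_{\nu,i}+\theta)$.

**Lemma A.2.** With probability $1-O(1/n)$:

1. $|\gamma_\nu(0)|\le C\sigma_0\|\mu\|\sqrt{\log n}$ for all $\nu$, $\max_r\gamma_{j,r}(0)\ge\sigma_0\|\mu\|$ for both $j$, and $\|\bar W(0)\|_F^2\le Cmn\sigma_0^2$.
2. For the GCN, $|h^0_{\nu,i}|\le h_*:=Cb\log n$ and $\|u_\nu(0)\|\le C\sigma_0\sqrt{k\log n}$ for all $\nu,i$.
3. If $d\gg n/D$, each class has a *good* neuron, meaning one with $\|h^0\|_{(q)}\le Cb$ and
$$M^-(0)\le(1+\Xi^2/2)M^+(0),\qquad M^+(\theta)\ge c(b+\theta)^{q-1}\quad\text{for all }\theta\ge0.$$

*Proof.* Parts 1 and 2 are Gaussian tail bounds, using $C\log n\le m\le n$.

For part 3, condition on the data. Each $h^0_i$ is a centered Gaussian of variance $(1+o(1))b^2$. So $Y=(1+\Xi^2/2)M^+(0)-M^-(0)$ has $\mathbb EY\ge2cb^{q-1}$ and $\mathbb EY^2\le Cb^{2q-2}$. By Cauchy–Schwarz, $Y\ge cb^{q-1}$ with probability at least a constant $2c'$. By Markov's inequality, $\|h^0\|_{(q)}\le Cb$ with probability at least $1-c'$.

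Hence one of the $m$ independent neurons has both properties, except with probability $(1-c')^m$. For this neuron and $\theta\ge0$, we have $M^+(\theta)\ge M^+(0)\ge cb^{q-1}$. Jensen's inequality also gives $M^+(\theta)\ge\frac13\sigma'(\theta-Cb)$. Together these give the last claim. ∎

## B General Lemmas for Coefficient Analysis

### B.1 Proof of Lemma 5.1

For both networks $z_i\in[\Xi/2,1]$. By (1),
$$0\le\dot\gamma_{j,r}\le\frac{q\|\mu\|^2}mG|\gamma_{j,r}|^{q-1},\qquad \dot\gamma_{j,r}\ge\frac{c\|\mu\|^2}mG_j\gamma_{j,r}^{q-1}\quad\text{if }\gamma_{j,r}>0.$$
Negative coefficients increase and never cross zero. For positive ones, integrate the derivative of $\gamma^{2-q}$ and use Lemma A.2(1). This proves parts 1 and 2.

Euler's identity gives $\frac d{dt}\|\bar W\|_F^2=\frac{2q}n\sum_ig_iy_if_i$. A direct calculation gives $\ell(y_if_i)+g_iy_if_i=\mathsf H(g_i)$, where $\mathsf H$ is the binary entropy. Hence
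$$L_{\mathcal S}+\frac1{2q}\frac d{dt}\|\bar W\|_F^2=\frac1n\sum_i\mathsf H(g_i).$$
Average over $[t,t+H]$. Part 3 follows from monotonicity of $L_{\mathcal S}$, the bound $\mathsf H(g)\le\min\{\log2,2\sqrt g\}$, and Cauchy–Schwarz. ∎

### B.2 Scale of the training dynamics

By (2) and Hölder's inequality,
$$\|\dot u_\nu\|\le\frac{q\kappa}m\,\max_ig_i\,\|h_\nu\|_{(q)}^{q-1}\qquad\text{for any }\kappa\ge\max_j\|c_j\|+\varepsilon.\tag{4}$$

From here through Appendix D.1, assume the hypotheses of Theorem 4.2. Lemma 5.2(2) and (2) give, for every neuron,
$$\dot\theta^+=(1+\Xi^2)\dot\rho^+-(1-\Xi^2)\dot\rho^-\pm\varepsilon\dot\rho,\qquad\theta^+-\theta^-\ge\Xi^2\rho,\qquad|\theta^\pm|\le3\rho.\tag{5}$$
In particular $\Xi^2\rho\le4\|\hat u\|$. By definition,
$$h_i=h_i^0+\theta^\pm+\langle\hat u,e_i\rangle\qquad\text{for }y_i=\pm j.\tag{6}$$
On $[0,t^\circ]$, Lemma 5.1(2) shows that the signal patch contributes at most $n^{-2}$ to each $F_j$.

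*Proof of Lemma 5.3.* Let $\bar U$ be the part of $\bar W$ in $\mu^\perp$, so $\|\bar U(0)\|_F\le1$. Put $\psi_i=(y_i\phi(x_i))_+$ and $\lambda=2\log T^*$. Since $T_\mu=m\sigma_0^2(\sigma_0\|\mu\|)^{-q}$ and $\sigma_0\le1$, we have $\lambda=O(\log n)$.

Euler's identity gives $\frac d{dt}\|\bar U\|_F^2\le\frac{2q}n\sum_ig_i\psi_i$. If $\psi_i>\lambda$, then $g_i\psi_i\le\psi_ie^{1-\psi_i}\le2/T^*$. Otherwise
$$\psi_i\le\lambda^{1/q}\Big(\frac1m\sum_\nu\sigma(h_{\nu,i})\Big)^{1-1/q}\le\frac{(m\lambda)^{1/q}}m\sum_\nu(h_{\nu,i})_+^{q-1}.$$
Integrating,
$$\|\bar U\|_F^2\le C+O(\Lambda^{1/q})\sum_\nu\rho_\nu.$$
On the other hand, $\sum_\nu\rho_\nu\le C\sum_\nu\|\hat u_\nu\|\le C\sqrt m(\|\bar U\|_F+1)$. Hence $\|\bar U\|_F=O(\Lambda^{5/6})$ and $\sum_\nu\rho_\nu=O(\Lambda^{4/3})$. The signal part of $\bar W$ has squared norm $O(m\sigma_0^2\log n)=o(1)$. ∎

## C Two-Stage Dynamics Analysis

Since $G\le1$, we have $t^\circ\ge T_\mu/\Lambda^{q-1}\ge\Lambda QT_\mu$.

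Call class $j$ *idle* at a time $t\le t^\circ$ if $\max_r\theta^+_{j,r}\le\beta$. In that case (5), (6) and Lemma 5.3 give $\|(h_{j,r})_+\|_{(q)}\le\beta+h_*+\varepsilon\Lambda$ for every $r$. Writing $F_j(i)$ for the value at node $i$,
$$\frac1n\sum_iF_j(i)\le(2\beta)^q.\tag{7}$$

### C.1 First stage: proof of Lemma 5.4

Fix a good neuron of class $j$, drop its index, and put $B=b+\rho$. We claim that on $[0,\min\{T_j,t^\circ\}]$,
$$\text{(I)}\quad\theta^+\ge\Xi^2\rho/4,\qquad\qquad\text{(II)}\quad\|\hat u\|\le\Lambda B.$$
Both hold at time $0$. Suppose they hold up to some time in this interval. Up to that time, $\|h\|_{(q)}\le CB$ by (5) and (6).

Put $\omega_i=\min\{1,F_j(i)\}$. Then $g_i\ge\frac12-\omega_i$ on class $j$, and $g_i\le\frac12+\omega_i$ on the other class. By (7), $\|\omega\|_{(q)}\le2\beta$, so Hölder's inequality gives $\frac1n\sum_i\omega_i\sigma'(h_i)\le C\beta B^{q-1}$. It also shows that removing $\langle\hat u,e_i\rangle$ from (6) changes either class sum $\frac1n\sum\sigma'(h_i)$ by at most $C\varepsilon\Lambda B^{q-1}$. Thus, with $C$ independent of $\beta$,
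$$2m\dot\rho^+\ge M^+(\theta^+)-C\beta B^{q-1},\qquad2m\dot\rho^-\le M^-(\theta^-)+C\beta B^{q-1}.$$

By (I) and goodness, $M^+(\theta^+)\ge cB^{q-1}$. Choose $\beta$ so that both error terms are at most $\frac{\Xi^2}8M^+(\theta^+)$. Then
$$\dot B\ge cB^{q-1}/m.\tag{8}$$
Comparing with (4) for $\kappa=3$ gives $\|\hat u\|\le C\rho$. So (II) holds strictly.

If (I) is an equality, then $\theta^-\le0\le\theta^+$ by (5). Hence $M^-(\theta^-)\le(1+\Xi^2/2)M^+(\theta^+)$, and
$$\dot\rho^-\le\frac{1+5\Xi^2/8}{1-\Xi^2/8}\,\dot\rho^+\le(1+\Xi^2)\dot\rho^+.$$
By (5),
$$\dot\theta^+\ge\Xi^2(1+\Xi^2)\dot\rho^+-\varepsilon\dot\rho\ge(\Xi^2/2-\varepsilon)\dot\rho>\Xi^2\dot\rho/4.$$
Both inequalities therefore continue to hold, which proves the claim.

A finite solution of (8) with $B(0)=b$ lasts for time at most $Cmb^{2-q}\le CQT_\mu$. This is less than $t^\circ$, so it bounds $T_j$. ∎

### C.2 Second stage: proof of Lemma 5.5

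Put $H=\Lambda^4\le n$ and $\beta'=\Xi^2\beta/6$. We use three facts, valid on $[0,t^\circ]$.

**(a) An idle class contributes at least $0.3$ to the loss.** On class $j$ we have $\ell(y_if_i)\ge\log2-F_j(i)$. Apply (7).

**(b) If $\theta^+_{j,r}\ge\beta'$, then $G_j\le Cm\dot\rho_{j,r}+\Lambda^3/D$.** By (6) and Lemmas 5.2(2) and 5.3, all but $\Lambda^3n/D$ nodes of class $j$ have $h_{j,r,i}\ge\beta'/2$. Use (2) for those nodes and $g_i\le1$ for the rest.

**(c) If $\theta^+_\nu(t)\ge\beta$, then $\theta^+_\nu\ge\beta'$ on $[t,t+2H]$.** From time $t$ onward $\rho\ge\beta/3$, so $\theta^+-\theta^-\ge2\beta'$ by (5). Whenever $\theta^+\le2\beta'$, we therefore have $\theta^-\le0$. Then (5) and (6) give
$$-\dot\theta^+\le\dot\rho^-\le\frac qm(h_*+\varepsilon\Lambda)^{q-1}\le\Lambda^{-5}.$$
So $\theta^+$ falls at most $2H\Lambda^{-5}=o(1)$ below $2\beta'$.

Call a class *active* on a window of length $H$ if one of its neurons has $\theta^+\ge\beta'$ throughout. By (b) and Lemma 5.3, the window average of $G_j$ is then at most $C\Lambda^3/H+\Lambda^3/D=o(1)$. By Lemma 5.1(3), the loss at the end of the window is at most $\frac12\log2+o(1)$ if one class is active. It is $o(1)$ if both are.

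By symmetry assume $T_{+1}\le T_{-1}$. We show that both classes are active on $[T_{-1},T_{-1}+H]$.

- If $T_{-1}\le T_{+1}+H$, this follows from (c).
- Otherwise, class $+1$ is active on $[T_{+1},T_{+1}+H]$, so $L_{\mathcal S}(T_{-1})<0.6$. Class $-1$ is idle at time $T_{-1}$, so by (a) class $+1$ is not. Now (c) applies to both classes.

Hence $T_0=T_{-1}+H\le CQT_\mu$ satisfies $L_{\mathcal S}(T_0)=o(1)$.

By (a), neither class is idle on $[T_0,t^\circ]$. Then (b) and Lemma 5.3 give
$$\int_0^{t^\circ}G\le T_0+C\Lambda^3+\frac{2T^*\Lambda^3}D\le CQT_\mu+\frac{2T_\mu}{\Lambda^q}<\frac{T_\mu}{\Lambda^{q-1}}.$$
So $t^\circ=T^*$.

Finally, suppose $d\ge CR^4\log n$. Lemma 5.2(3) gives, for every neuron of class $j$ and at all times,
$$h_i\le h_*+\rho^+-\rho^-\quad(y_i=-j),\qquad h_i\ge-h_*+\rho^+-\rho^-+\Xi^2\rho/2\quad(y_i=j).$$
By the first inequality, $\rho^-$ grows only while $\rho^--\rho^+<h_*$. So $\rho^--\rho^+\le h_*$ always.

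Each class has a neuron with $\rho\ge\beta/3$ from time $T_0$ onward. For this neuron, the second inequality gives $h_i\ge\Xi^2\rho/4$ on its entire class. Thus $\dot\rho\ge cG_j\rho^{q-1}/m$, and integration gives $\int_{T_0}^\infty G_j\le Cm$. Hence $\int_0^\infty G\le T_0+Cm\le T_\mu/\Lambda^{q-1}$. ∎

## D Population Loss and Test Error

Let the test node have label $y$, averaged noise $x$, degree $D'$ including the self-loop, and $z=y\tilde y$. Given the test graph and labels, $x\sim\mathcal N(0,\sigma_p^2I/D')$. Flipping all labels preserves the law of the graph, so $x$ is independent of $y$.

Lemma A.1 applies to the test graph. On its event, the coordinates of $x$ have standard deviation $(1+o(1))\delta$.

### D.1 Proof of Theorem 4.2

The first two conclusions follow from Lemmas 5.1(2) and 5.5. At the stated times $|f-\phi(x)|\le n^{-2}$. Independence and convexity give $\mathbb E\,\ell(y\phi(x))\ge\log2$, which proves the third.

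For the fourth, assume $bd\ll1$ and define
$$\Phi_j(x)=\Big(\sum_r\sigma(\langle\hat u_{j,r},x\rangle)\Big)^{1/q}.$$
Since $Q\ll1$, we have $\|\mu\|\le R$, and so $|\gamma_\nu|\le Cb\sqrt{\log n}$. With probability $1-o(1)$, we have $\|x\|\le2R$ and $|\langle u_\nu(0),x\rangle|\le Cb\log n$ for all $\nu$. Minkowski's inequality then gives
$$|(mF_j)^{1/q}-\Phi_j(x)|\le\Lambda b.\tag{9}$$

Put $v=c_{+1}-c_{-1}$ and $\zeta=\delta/\Lambda$, and let
$$\mathcal E_j=\{x:\|x\|\le2R,\ \Phi_j(x)\ge\max(\Phi_{-j}(x),\zeta)\}.$$
Some neuron has $\rho\ge\beta/3$ and hence $\|\hat u\|\ge c$. For it, $\langle\hat u,x\rangle\ge\zeta$ with probability $\frac12-o(1)$. So $\mathbb P(\mathcal E_{+1})+\mathbb P(\mathcal E_{-1})\ge\frac12-o(1)$.

By (5), $j\langle\hat u_{j,r},v\rangle\ge\Xi^2\rho_{j,r}$. By (2), $|\langle\hat u_{j,r},x\rangle|\le4R^2\rho_{j,r}$ when $\|x\|\le2R$. Translating such an $x$ by $j\zeta v$ therefore multiplies $\Phi_j$ by at least $1+\Xi^2\zeta/(4R^2)$, and does not increase $\Phi_{-j}$. On $\mathcal E_j+j\zeta v$,
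$$\Phi_j-\Phi_{-j}\ge\frac{\Xi^2\zeta^2}{4R^2}=\frac{\Xi^2}{4k\Lambda^2}>2\Lambda b.$$
Together with (9), this gives $jf>0$.

The translation has length $O(\delta/\Lambda)$, so it changes probabilities by $o(1)$. Finally, $y=-j$ with probability $\frac12$, independently of $x$. Summing over $j$ gives $\mathrm{Err}\ge\frac14-o(1)$. ∎

### D.2 Proof of Lemma 5.6

Let $N=\lfloor c\,n_{\rm eff}\rfloor$ for a small $c\le1/12$. We may assume $\Lambda d\le N$, since otherwise the bound is trivial. We use two standard results.

- [17, Theorem 5.1] Suppose a family of sets has at most $\Pi$ traces on any $2N$ points. For $N$ independent samples from $\pi$, with probability $1-\eta$, every set $B$ in the family satisfies $\pi(B)\le2\hat\pi(B)+4\log(4\Pi/\eta)/N$. Here $\hat\pi$ is the empirical measure.
- [18, Theorem 8.3] Any $M\ge V$ polynomials of degree at most $q$ in $V$ variables realize at most $2(2eMq/V)^V$ binary sign patterns.

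On $2N$ points, the neurons have at most $(2N+1)^{2mk}$ activation patterns. Given a pattern, membership of each point in $B_j$ is a polynomial inequality of degree at most $q$ in $S_j$ and the $2mk$ noise weights. So $\log\Pi\le C\Lambda d$. For independent samples, except with probability $e^{-k}n^{-6}$,
$$\pi(B_j)\le2\hat\pi(B_j)+C\Lambda d/N\qquad\text{for all weights}.\tag{10}$$

Now condition on the graph and labels, and fix $N$ nodes. The vectors $x_i/z_i$ at these nodes are jointly Gaussian with covariance $\tau^2\Gamma\otimes I_k$. For the MLP, $\Gamma=I$. For the GCN, Lemma A.1 gives $\Gamma_{ii}=1+O(\epsilon_0)$ and $\Gamma_{il}=O(D/n)$ for $i\ne l$. Since $D^2\ge n\log n$,
$$\|\Gamma-I\|_F^2\le C\Big(\frac{N\log n}D+\frac{N^2D^2}{n^2}\Big)\le\frac14.$$
The density of these vectors with respect to $\pi^{\otimes N}$ has second moment
$$\det\big(I-(\Gamma-I)^2\big)^{-k/2}\le(4/3)^{k/2}\le e^k.$$
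By Cauchy–Schwarz, (10) fails for them with probability at most $n^{-3}$.

In each class, fix disjoint blocks of $N$ nodes covering at least $n/4$ nodes. With probability $1-n^{-2}$, (10) holds on every block. By (3) and homogeneity, a node of class $j$ with $x_i/z_i\in B_j$ has margin at most $1$. There are at most $nL_{\mathcal S}/\ell(1)$ such nodes. So some block has $\hat\pi(B_j)\le4L_{\mathcal S}/\ell(1)$. ∎

### D.3 Proof of Theorem 4.3

**(a)** We have $\|\bar W(0)\|_F^2\le Cmn\sigma_0^2=CnT_\mu(\sigma_0\|\mu\|)^q\le T_\mu$. Apply Lemma 5.1(3) on $[0,t]$, together with Lemma 5.1(1).

**(b)** We may assume $\Lambda d\le n_{\rm eff}$. By (3), a test node with $z>0$ is misclassified only if $x/z\in B_y$. For the MLP, $x/z$ has law $\pi$.

For the GCN, condition on a test graph satisfying Lemma A.1. Then $x/z\sim\mathcal N(0,(1+O(\epsilon_0))\tau^2I)$. Write $\|x/z\|^2/\tau^2=k+\Delta$. The log-density of this law with respect to $\pi$ is $O(k\epsilon_0^2+\epsilon_0|\Delta|)$. With probability $1-n^{-2}$,
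$$|\Delta|\le C\big(k\epsilon_0+\sqrt{k\log n}+\log n\big).$$
Since $\Lambda d\le n/D\le D/\log n$, we have $k\log^2n\le D$. The density is therefore $O(1)$ on this event.

In both cases $\mathrm{Err}\le C\sum_j\pi(B_j)+O(n^{-2})$. Lemma 5.6 and part (a) give the stated bounds.

For large enough $C$, a bound below $1$ implies $\sum_j\pi(B_j)<1$. Some point then lies outside both sets, so $S_{+1}+S_{-1}>2$. Hence some $\gamma_\nu$ exceeds $1$.

**(c)** Lemma 5.2(1) allows $\kappa=C\sqrt{\log n}(1+\delta)$ in (4). Let $J$ be the maximal time interval starting at $0$ on which every $\|\hat u_\nu\|\le b/\kappa$. On $J$ we have $\|h_\nu\|_{(q)}\le Cb\log n$ and $|h_{\nu,i}|\le h_*+CbR=o(1)$.

Each $S_j$ is nondecreasing. At times in $J$ with $S_j\le1$, the margins of class $j$ are at most $2$, so $G_j\ge c$. By Lemma 5.1(1), these times have total length at most $CT_\mu$.

Once $S_j\ge1$, some $\gamma_{j,r}\ge1$. By the same lemma, the remaining integral of $G_j$ is at most
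$$Cm\|\mu\|^{-2}=CT_\mu(\sigma_0\|\mu\|)^{q-2}\le CT_\mu/n.$$
Since $g_i\le\min\{1,nG_{y_i}\}$, we obtain $\int_J\max_ig_i\le CT_\mu$. By (4), on $J$,
$$\|\hat u_\nu\|\le\frac{C\kappa T_\mu(b\log n)^{q-1}}m\le\frac{C\kappa b(\log n)^{q-1}}Q\le\frac b{2\kappa},$$
where the last step uses $Q\gg1+n/(dD)$. Hence $J=[0,\infty)$, and both $S_j\ge1$ for $t\ge CT_\mu$. In particular the signal has been learned.

At the test node, on the event of Lemma A.1, we have $z\ge\Xi/2$. Each $\langle u_\nu,x\rangle$ is then a centered Gaussian with standard deviation at most $C\delta\|u_\nu\|\le Cb\sqrt{\log n}$. By (3), with probability $1-O(n^{-2})$ the margin is at least $(\Xi/2)^q-o(1)>0$. ∎
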